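\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Strongly Adaptive Regret for\\ Multi-model Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction with several candidate models must learn both which model to trust and how to calibrate it. For their algorithm SAMOCP, Hajihashemi and Shen state a regret bound of $A\sqrt{|I|}+B\ln T\sqrt{|I|}$ on every interval $I\subseteq[T]$. We show that this bound is false for the printed update of the expert weights, and that reversing a sign in that update does not suffice. After a one-line repair of the update, we prove the full bound in about a page, with explicit constants and against every fixed model and miscoverage level. The proof follows a single potential through the life of one expert and quotes no regret theorem or covering lemma.
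\end{abstract}

\section{Introduction}
A conformal predictor turns the scores of a learning model into a set of plausible labels \citep{vovk}. When the data distribution drifts, the right miscoverage level changes, and so may the best model. SAMOCP \citep{hs} tracks both with three nested learners. Gradient descent tunes a level for each model, an expert weighs the models, and a top layer weighs experts of different ages. The main theorem of that paper, its Theorem~3, bounds the regret of this scheme on all time intervals at once.

The published proof goes through three lemmas, a static regret theorem and an imported partition of intervals. It also applies a lemma about one common learning rate to experts whose rates differ. That step cannot be justified, because the conclusion fails for the printed algorithm. We therefore prove the stated inequality with one line of the algorithm repaired, and we show that no part of the repair can be omitted.

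\medskip\noindent\textbf{Related work:}
Tuning the miscoverage level online goes back to \citet{gibbs}, as does the observation that the level stays bounded. The closest earlier argument is that of \citet{daniely}, which builds on \citet{blum}. It controls the sum of the weights divided by their learning rates, and our first step uses the same idea. Their theorem concerns a different update and a different family of experts. It takes a regret bound for the base learner as an input, and it reaches general intervals through two structural lemmas on dyadic partitions.

The discount in our repair is of the kind found in the Hoeffding supermartingale of \citet{chernov}. Correction terms for expert-specific rates are also central in \citet{chen}. Our estimates for the two inner learners are one-round forms of the usual calculations for exponential weights \citep{freund} and scale-free gradient descent \citep{orabona}. \citet{zhang} cover an interval by initial parts of the lives of experts. We do the same after deleting one round, which keeps all the lifetimes used below $g|I|$. The lifetimes in SAMOCP come from \citet{bhatnagar}, who obtain a better logarithmic factor for a single model by using coin-betting weights.

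\medskip\noindent\textbf{Contributions.}\\
\textbf{I)} We give a self-contained three-step proof of the strongly adaptive bound for the repaired algorithm. One elementary inequality handles both layers of weights, the intermediate losses cancel in one telescoping sum, and a greedy cut replaces the partition lemmas.\\
\textbf{II)} The bound holds for every data sequence and every fixed comparator. Its constants are explicit and do not depend on the target level $\alpha$.\\
\textbf{III)} We prove that the repair is needed. The counterexamples play no role in the proof of the bound.

\section{Preliminaries}
There are $M$ models and a target miscoverage level $\alpha\in[0,1]$. In round $t$, model $m$ at level $a$ outputs the set $C_a^m(X_t)$ of labels whose score is at most the $\lceil t(1-a)\rceil$-th smallest of its $t-1$ past scores. This threshold is $-\infty$ if the index is below $1$ and $+\infty$ if it is above $t-1$. Once the label $Y_t$ is known, so is
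\[
\bar\alpha_t^m=\sup\{a:Y_t\in C_a^m(X_t)\}\in[0,1].
\]
A level $a$ is charged the pinball loss
\[
L(\bar\alpha_t^m,a)=\alpha(\bar\alpha_t^m-a)-\min\{0,\bar\alpha_t^m-a\}.
\]
This loss is convex in $a$, lies between $0$ and $|\bar\alpha_t^m-a|$, and has the subgradient $\mathbb I[\bar\alpha_t^m<a]-\alpha$. We make no assumption on the data.

\section{Methodology}
Subsection~\ref{sec:one} describes a single expert. Subsection~\ref{sec:many} combines the experts and states the bound. The parameters are $\eta>0$, $\epsilon\in(0,1)$, $\sigma>1$ and an integer $g\ge1$. We write
\[
D=1+\eta,\qquad \kappa=\eta+\frac{D^2}{2\eta}.
\]

\subsection{Levels and Model Weights Within an Expert}\label{sec:one}
Let $p(n)$ be the largest power of two dividing $n$. Expert $n$ is created in round $n$, with lifetime and learning rate
\[
\lambda(n)=g\,p(n),\qquad \epsilon_n=\min\{\epsilon,\sigma/\sqrt{\lambda(n)}\}.
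\]
It belongs to the active set $\mathcal A(t)$ for $n\le t<n+\lambda(n)$. For each model $m$ it keeps a level $\alpha_t^{mn}$ and a probability $\bar w_t^{mn}$, with $\bar w_n^{mn}=1/M$. SAMOCP starts the levels at the level played in the previous round, or at $\alpha$ when $n=1$. We allow any start in $[-\eta,1+\eta]$. Put
\[
\ell_t^{mn}=L(\bar\alpha_t^m,\alpha_t^{mn}),\qquad
G_t^{mn}=\mathbb I[\bar\alpha_t^m<\alpha_t^{mn}]-\alpha,\qquad
H_t^{mn}=\Big(\sum_{\tau=n}^t(G_\tau^{mn})^2\Big)^{1/2}.
\]
With the convention $0/0=0$, the updates are
\begin{equation}\label{eq:inner}
\alpha_{t+1}^{mn}=\alpha_t^{mn}-\eta\,\frac{G_t^{mn}}{H_t^{mn}},\qquad
\bar w_{t+1}^{mn}\propto\bar w_t^{mn}\exp(-\epsilon_n\ell_t^{mn}).
\end{equation}

\subsection{Expert Weights in Dynamic Environments}\label{sec:many}
Expert $n$ has a weight $h_t^n$, with $h_n^n=\epsilon_n$. Let $\bar h_t^n$ be these weights normalized over $\mathcal A(t)$. Each expert draws a model according to its probabilities $\bar w_t^{mn}$, and the learner independently draws an expert from $\bar h_t$. The mean losses of an expert and of the learner, and their difference, are
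\[
\ell_t^n=\sum_{m}\bar w_t^{mn}\ell_t^{mn},\qquad
\ell_t=\sum_{n\in\mathcal A(t)}\bar h_t^n\ell_t^n,\qquad
r_t^n=\ell_t-\ell_t^n .
\]
Let $\tilde r_t^n$ be the corresponding difference of the drawn losses.

So far this is the algorithm of \citet{hs}. Their equation~(10) multiplies $h_t^n$ by $\exp(-\epsilon_n\tilde r_t^n)$, which favours the experts with larger loss. We replace it by
\begin{equation}\label{eq:repair}
h_{t+1}^n=h_t^n\exp(\epsilon_nr_t^n-\delta_n)\quad\text{for }n\in\mathcal A(t),\qquad\text{where }\delta_n=(\epsilon_nD)^2.
\end{equation}
This reverses the sign, uses mean losses, and adds a discount that does not depend on the data. Over a whole life the discount totals $\lambda(n)\delta_n\le\sigma^2D^2$. For bookkeeping, an expert's variables are also updated in its last round and are then frozen. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
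With the update \eqref{eq:repair}, for every data sequence, interval $I\subseteq[T]$, model $m$ and level $u\in\mathbb R$,
\begin{equation}\label{eq:bound}
R(I):=\sum_{t\in I}\sum_{n\in\mathcal A(t)}\sum_{j=1}^M\bar h_t^n\bar w_t^{jn}L(\bar\alpha_t^j,\alpha_t^{jn})-\sum_{t\in I}L(\bar\alpha_t^m,u)
\le A\sqrt{|I|}+B\ln T\sqrt{|I|},
\end{equation}
where
\[
A=D+7\sqrt g\,\Big(\kappa+\frac{\ln M+3\sigma^2D^2}{\epsilon}\Big),\qquad B=\frac{7\sqrt g}{\epsilon}.
\]
\end{theorem}

The benchmark in Theorem~3 of \citet{hs} is one particular pair $(m,u)$, so \eqref{eq:bound} contains their inequality. If the drawn difference $\tilde r_t^n$ is kept in \eqref{eq:repair}, the same bound holds in expectation (Appendix~\ref{app:drawn}). Their separate coverage argument does not use the rule for updating $h_t^n$, so the repair does not affect it.

\section{Counterexamples}
The next theorem shows that \eqref{eq:bound} fails if any one of the three changes is left out. It is proved in Appendix~\ref{app:counter}.

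\begin{theorem}\label{thm:counter}
Let $M=g=1$, $\alpha=\eta=1/2$, $\epsilon=0.9$ and $\sigma=140$. Replace the exponent in \eqref{eq:repair} as follows.
\begin{enumerate}
\item[(a)] With exponent $-\epsilon_n\tilde r_t^n$ or $-\epsilon_nr_t^n$, discounted or not, there is a data sequence on which $R([T])=\Omega(T)$ for every outcome of the draws. This includes the printed algorithm.
\item[(b)] With exponent $\epsilon_n\tilde r_t^n$, discounted or not, the same sequence gives $R([T])=\Omega(T)$ with positive probability for each $T$.
\item[(c)] With exponent $\epsilon_nr_t^n$ and no discount, no constants $A,B$ make \eqref{eq:bound} hold for all data, $T$ and $I$. Here each new expert starts at the previous round's weighted mean level, which is the level played in the experiments of \citet{hs}.
\end{enumerate}
\end{theorem}

Part (c) is asymptotic and says nothing about the horizons used in those experiments. We do not determine the expected regret of the undiscounted rule in (b).

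\section*{Conclusion}
The strongly adaptive bound stated for SAMOCP holds in full once the expert weights are updated by \eqref{eq:repair}. The weights never exceed a multiple of $T$, regret during the life of an expert forces its potential to grow, and every interval is covered, up to one round, by two runs of experts with geometrically growing lifetimes.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}, Regret on Every Interval}\label{app:main}
We may assume $u\in[0,1]$, since clipping $u$ does not increase its loss. In each round a level moves by at most $\eta$ in the direction of a point of $[0,1]$, so it stays in $[-\eta,1+\eta]$. Hence all losses lie in $[0,D]$ and all levels are within $D$ of $u$. We also use
\begin{equation}\label{eq:exp}
e^x\le x+e^{x^2}\le x+e^{\delta_n}\qquad\text{for }|x|\le\epsilon_nD.
\end{equation}
The first inequality follows from $e^x\le1+x+x^2$ when $x\le1$, and from $x\le x^2$ when $x\ge1$.

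\medskip\noindent\textbf{Step 1: the weights stay small.}
Let $b_n=\epsilon_ne^{-\delta_n}$. By \eqref{eq:repair} and \eqref{eq:exp}, each active expert satisfies
\[
h_{t+1}^n/b_n\le h_t^n/b_n+h_t^nr_t^n .
\]
The definition of $\ell_t$ gives $\sum_{n\in\mathcal A(t)}h_t^nr_t^n=0$. So the sum of $h^n/b_n$ over the experts created so far grows only when a new one is created, and then by $e^{\delta_n}\le e^{D^2}$. Since $b_n\le\epsilon_n$,
\begin{equation}\label{eq:small}
h_{t+1}^n/\epsilon_n\le Te^{D^2}\qquad\text{for }n\le t\le T.
\end{equation}

\noindent\textbf{Step 2: regret raises a potential.}
Fix $n$, drop the superscript $mn$ from $G$ and $H$, and let $d_t=\alpha_t^{mn}-u$. The potential is $Q_t+P_t$, where
\[
Q_t=\frac1{\epsilon_n}\ln\frac{Mh_t^n\bar w_t^{mn}}{\epsilon_n},\qquad
P_t=H_{t-1}\Big(\kappa-\frac{d_t^2}{2\eta}\Big).
\]
Both terms vanish at $t=n$. Update \eqref{eq:inner} multiplies $\bar w_t^{mn}$ by $e^{\epsilon_n(\ell_t^n-\ell_t^{mn})}/Z$, where $Z=\sum_j\bar w_t^{jn}e^{\epsilon_n(\ell_t^n-\ell_t^{jn})}$. The exponents in $Z$ have weighted mean zero, so $Z\le e^{\delta_n}$ by \eqref{eq:exp}. Together with \eqref{eq:repair}, this gives
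\begin{equation}\label{eq:Q}
Q_{t+1}-Q_t\ge\ell_t-\ell_t^{mn}-2\delta_n/\epsilon_n .
\end{equation}
Next, $d_{t+1}=d_t-\eta G_t/H_t$ yields
\begin{equation}\label{eq:P}
P_{t+1}-P_t=G_td_t-\frac{\eta G_t^2}{2H_t}+(H_t-H_{t-1})\Big(\kappa-\frac{d_t^2}{2\eta}\Big)
\ge G_td_t\ge\ell_t^{mn}-L(\bar\alpha_t^m,u).
\end{equation}
The first inequality holds because $\kappa-d_t^2/(2\eta)\ge\eta$ and $G_t^2=H_t^2-H_{t-1}^2\le2H_t(H_t-H_{t-1})$. The second is convexity.

Add \eqref{eq:Q} and \eqref{eq:P}, and sum over an initial part $[n,t]\subseteq[T]$ of the expert's life. Using $P_{t+1}\le\kappa\sqrt{\lambda(n)}$, \eqref{eq:small} and $\lambda(n)\delta_n\le\sigma^2D^2$, and then $1/\epsilon_n\le\sqrt{\lambda(n)}/\epsilon$, we obtain
\begin{equation}\label{eq:life}
R([n,t])\le\kappa\sqrt{\lambda(n)}+\frac{\ln(MT)+D^2+2\sigma^2D^2}{\epsilon_n}\le C\sqrt{p(n)},
\end{equation}
where $C=\sqrt g\,\big(\kappa+(\ln(MT)+3\sigma^2D^2)/\epsilon\big)$.

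\medskip\noindent\textbf{Step 3: cut the interval greedily.}
At most one $n\in I$ has $p(n)\ge|I|$, because two such numbers would differ by at least $|I|$. Delete that round, if it exists, at a cost of at most $D$. At most two intervals remain. In each, start at the left endpoint $n_1$ and cut just before each point $n_{i+1}=n_i+p(n_i)$. Every piece is an initial part of the life of its expert $n_i$. Moreover $p(n_{i+1})\ge2p(n_i)$, and $p(n_i)<|I|$ for every piece. By \eqref{eq:life},
\[
R(I)\le D+2C\sqrt{|I|}\sum_{k\ge0}2^{-k/2}\le(D+7C)\sqrt{|I|}=(A+B\ln T)\sqrt{|I|}.\qquad\square
\]

\subsection{The Bound in Expectation for Drawn Losses}\label{app:drawn}
Fix the data sequence and use $\tilde r_t^n$ in \eqref{eq:repair}. We have $|\tilde r_t^n|\le D$, and its mean given the past is $r_t^n$. Step~1 therefore gives $\mathbb E[h_{t+1}^n/\epsilon_n]\le Te^{D^2}$, so $\mathbb E\,Q_{t+1}\le(\ln(MT)+D^2)/\epsilon_n$ by Jensen's inequality. Inequality \eqref{eq:Q} holds in expectation and \eqref{eq:P} is unchanged. Thus \eqref{eq:life} holds in expectation. The cuts in Step~3 are deterministic, so \eqref{eq:bound} does too. \qed

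\section{Proof of Theorem \ref{thm:counter}, Counterexamples}\label{app:counter}
We drop the model index and compare with $u=1$. Put $c_t=L(\bar\alpha_t,1)$ and $\rho_t=\ell_t-c_t$, so that
\[
R(I)=\sum_{t\in I}\rho_t,\qquad r_t^n=\rho_t+c_t-\ell_t^n.
\]
The loss is $|\bar\alpha_t-a|/2$, and the $k$-th step of an expert has length $1/(2\sqrt k)$. If the scores are distinct and exactly $i$ past scores lie below the current one, then $\bar\alpha_t=1-i/t$. So every sequence with $\bar\alpha_t\in\{1/t,2/t,\dots,1\}$ is realized by some scores. We call $\bar\alpha_t$ the target of round $t$. When it equals $1$, we have $c_t=0$ and $\rho_t\ge0$. Two further facts are used below.

\begin{enumerate}
\item[(F1)] The lifetimes of the active experts are distinct powers of two, so $\sum_{n\in\mathcal A(t)}\epsilon_n=O(1)$.
\item[(F2)] Let $n$ be even and $\bar\alpha_n=\bar\alpha_{n+1}=1$. If the total active weight in each of these rounds is at most $V$, then $\rho_n+\rho_{n+1}=\Omega(\epsilon_n/V)$. Indeed, the first two levels of expert $n$ differ by $1/2$, so one of them has loss at least $1/8$, and its weight in both rounds is $\Omega(\epsilon_n)$.
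\end{enumerate}

\subsection{Parts (a) and (b)}
Take $\bar\alpha_t=1$ for all $t$. In (a) the exponent is at most $\epsilon_n\ell_t^n$. Inequality \eqref{eq:P} does not involve the weights, and it bounds the total loss of expert $n$ by $\kappa\sqrt{\lambda(n)}$. Hence $h_t^n\le\epsilon_ne^{\sigma\kappa}$. In (b), with positive probability the learner draws an expert of least loss in all $T$ rounds. Then $\tilde r_t^n\le0$, and so $h_t^n\le\epsilon_n$.

In both cases the total active weight is $O(1)$ by (F1). By (F2), every $n\equiv2\pmod4$ below $T$ contributes $\Omega(1)$ to the regret. \qed

\subsection{Part (c)}
Suppose that \eqref{eq:bound} holds for some $A,B$. Let $N$ be a large power of two, $\Lambda=N^{10}$ and $T=N^{40}$. Implied constants below do not depend on $N$, the round or the expert. The weights and levels are deterministic, so we may build the data sequence while the algorithm runs.

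For each multiple $s$ of $\Lambda$ in $(0,T)$, let $b=s+N$ and call $E=[b,b+N)$ an episode. Outside the episodes the target is $1$. We will choose the targets in each episode so that
\begin{equation}\label{eq:goal}
R(E)\ge N^{-9}.
\end{equation}
Then $R([T])\ge(N^{30}-1)N^{-9}$, which contradicts the assumed bound $O(N^{20}\ln N)$. The plan is to give expert $b$ a large weight and then make its relative loss oscillate.

\medskip\noindent\textbf{Old experts.}
Fix $s$, and call $n\in\mathcal A(s)$ old if $n<s$. An old $n$ is a multiple of $\Lambda$, since otherwise $p(n)$ would divide $s-n$. It therefore stays active throughout $[s,s+\Lambda)$. We claim that
\begin{equation}\label{eq:old}
|\alpha_t^n-1|\le2N/\sqrt{s-n}\qquad\text{for }s\le t\le s+2N.
\end{equation}
Use induction on $s$. The $\Lambda/2$ rounds before $s$ have target $1$, and their steps have lengths between $1/(2\sqrt{s-n})$ and $1/\sqrt{s-n}$. At the start of these rounds the distance from $1$ is at most $D$ if $s-n=\Lambda$, and at most $2N/\sqrt{s-n-\Lambda}$ otherwise. Their total length exceeds this distance. So the level reaches or passes $1$ and then remains within $1/\sqrt{s-n}$ of it until round $s$. The next $2N$ steps add at most $N/\sqrt{s-n}$, which proves \eqref{eq:old}.

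Let $W$ be the total weight of the old experts in round $s$. Apply \eqref{eq:old} to all earlier episodes in the life of an old expert except the first. This gives
\[
\sum_{t=n}^{s-1}(c_t-\ell_t^n)\le N+\sum_{1\le j\le\lambda(n)/\Lambda}\frac{N^2}{\sqrt{j\Lambda}}=O\big(\sqrt{\lambda(n)}\big).
\]
Adding the assumed bound on $R([n,s-1])$ shows that $h_s^n\le\epsilon_nT^{O(1)}$. So $W\le N^{O(1)}$ by (F1).

The old experts and expert $s$ have rates $O(N^{-5})$. Hence, throughout $[s,s+2N)$,
\begin{equation}\label{eq:frozen}
\sum_{n\text{ old}}h_t^n=W\big(1+O(N^{-4})\big),\qquad
\ell_t^n=c_t+O(N^{-4})\ \text{ for old }n,\qquad h_t^s=O(\epsilon_s).
\end{equation}
The experts created in $(s,b)$ expire before round $b$. If $W<N^8$, we keep the target at $1$ on $E$. Then (F2), applied to expert $b$, gives $R(E)=\Omega(N^{-8.5})$, and \eqref{eq:goal} follows. From now on assume $W\ge N^8$.

\medskip\noindent\textbf{The targets.}
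Expert $b$ is active exactly on $E$, with rate $\epsilon_b=\sigma/\sqrt N$. Set
\[
K=\ln(W/N^2),\qquad\theta=\frac{16K}{7\sigma\sqrt N}.
\]
Then $6\ln N\le K=O(\ln N)$ and $\theta=o(1)$. Split $E$ into pairs $(t,t+1)$ with $t$ even, and take
\[
\bar\alpha_t=1/t,\qquad\bar\alpha_{t+1}=1-\theta_t.
\]
In the first $7N/16$ pairs, $\theta_t$ is $\theta$ rounded down to a multiple of $1/(t+1)$. In the remaining pairs, $\theta_t=0$.

Suppose an expert is active in both rounds of a pair and makes a step of length $z$ between them. Since $c_t+c_{t+1}=(1-1/t+\theta_t)/2$, the triangle inequality gives
\begin{equation}\label{eq:pair}
(c_t-\ell_t^n)+(c_{t+1}-\ell_{t+1}^n)\le\theta_t+z/2 .
\end{equation}
If its level is above the first target and then below the second, the left side equals $\theta_t-z/2$.

\medskip\noindent\textbf{The old experts dominate.}
We show by induction that $|\rho_t|\le1/N$ on $[s,s+2N)$. Assume this for the rounds of that interval before $t$. The steps of expert $n$ have total length at most $\sqrt{\lambda(n)}$. So, by \eqref{eq:frozen} and \eqref{eq:pair}, an active expert satisfies
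\begin{equation}\label{eq:young}
\ln(h_t^n/\epsilon_n)\le O(1)+
\begin{cases}
0,&s\le n<b,\\
K,&n=b,\\
0.81K,&n>b.
\end{cases}
\end{equation}
The first case uses $c_\tau=0$ on $[s,b)$. The last uses $\lambda(n)\le N/2$, which gives $\epsilon_n\theta\lambda(n)/2\le16K/(7\sqrt8)<0.81K$. By (F1), these experts have total weight $O(e^K)=O(W/N^2)$. Now \eqref{eq:frozen} gives $\rho_t=O(N^{-2})$, which closes the induction. Together with \eqref{eq:old}, the same weight bound shows that expert $b$ starts at level $1+O(N^{-2})$.

\medskip\noindent\textbf{The weight of expert $b$.}
By induction on $k\ge1$, the level of expert $b$ after $k$ steps is
\[
\alpha_b^b-\frac12\sum_{i=1}^k\frac{(-1)^{i-1}}{\sqrt i}\in[0.49,\,0.86],
\]
because this range lies strictly between the low and the high targets. So for $n=b$ the left side of \eqref{eq:pair} always equals $\theta_t-z/2$.

Let $\phi_t=h_t^b/\epsilon_b$ and $\phi=\phi_{b+N}$. Summing over the pairs gives $\ln\phi\ge K-O(1)$. In the last $N/8$ rounds the left side of \eqref{eq:pair} is negative for each pair, so $\phi_t\ge(1-o(1))\phi$ there. In those rounds we also have $|c_t-\ell_t^b|=(1-\alpha_t^b)/2\ge0.07$, so $|r_t^b|\ge0.07-o(1)$.

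Apply $e^x\ge1+x+x^2/3$, valid for $x\ge-1$, to $\phi_{t+1}=\phi_te^{\epsilon_br_t^b}$, and sum over $E$. Since $\sigma^2(0.07)^2/24>4$, for large $N$ we get
\[
\phi\ge\sum_{t\in E}h_t^br_t^b+\frac{\sigma^2}{3N}\sum_{t\in E}\phi_t(r_t^b)^2\ge\sum_{t\in E}h_t^br_t^b+3\phi .
\]
Therefore $-\sum_{t\in E}h_t^br_t^b\ge2\phi=\Omega(e^K)$.

\medskip\noindent\textbf{The regret of the episode.}
Insert \eqref{eq:frozen} and \eqref{eq:young} into the identity $\sum_{n\in\mathcal A(t)}h_t^nr_t^n=0$. For $t\in E$ this gives
\[
W\rho_t=-h_t^br_t^b+O\big(WN^{-4}+e^{0.81K}\big).
\]
Since $W=N^2e^K$ and $K\ge6\ln N$, the errors over the $N$ rounds add up to $O(e^KN^{-0.14})$. Hence $W\,R(E)=\Omega(e^K)$, that is, $R(E)=\Omega(N^{-2})$. This proves \eqref{eq:goal}. \qed

\end{document}
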